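# The Cost of Gross Substitutes Rewards in Stochastic Matroid Bandits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For matroid bandits with linear Bernoulli rewards, the KL-OSM algorithm of Talebi and Proutiere has asymptotic regret at most $\frac12\sum_i\Delta_i^{-1}\log T$, where $\Delta_i$ is the gap of sub-optimal element $i$. We determine how far this guarantee extends to gross substitutes rewards, a class of submodular functions on which the greedy algorithm remains exact. The reward function is unknown and has a unique optimal basis. The learner lists a basis in an order of her choice and observes independent Bernoulli samples of the successive marginal gains. For every loopless matroid with more than one basis, we prove that the best factor that can replace $\frac12$ is $\Theta(\log^2\ell)$, where $\ell$ is the size of a largest circuit. The lower bound uses instances with small gaps. The matching upper bound is asymptotic in $T$ and is attained by a policy that is not computationally efficient.

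**Keywords:** Multi-Armed Bandits; Matroids; Submodular Functions; Gross Substitutes; Regret Lower Bounds

## 1. INTRODUCTION

When a team of leaders is chosen in a multi-agent system, what one leader contributes usually depends on who else is present. A versatile agent, for instance, is worth as much as the best role that the others leave vacant. The performance of the team is then submodular rather than additive.

Talebi and Proutiere [19] solved the additive version of this learning problem under a matroid constraint. In their model, element $i$ has an unknown Bernoulli mean $\theta_i$. Each element $i$ outside the optimal basis $M^\star$ has a weakest exchange partner $\sigma(i)\in M^\star$ and a gap $\Delta_i=\theta_{\sigma(i)}-\theta_i$. For independent rewards, the optimal coefficient of $\log T$ in the regret is

$$\sum_{i\notin M^\star}\frac{\Delta_i}{\mathrm{kl}(\theta_i,\theta_{\sigma(i)})}\le\frac12\sum_{i\notin M^\star}\frac1{\Delta_i}.\tag{1}$$

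Each sub-optimal element is paid for once, however many exchanges it can take part in. Their paper closes by proposing submodular rewards as the next case to study.

No bound resembling (1) holds for all submodular functions (Remark 2). The natural class for an extension consists of the *gross substitutes*, or M$^\natural$-concave, functions. They retain two features of the linear problem: the greedy algorithm is exact, and a basis that no single exchange improves is optimal.

However, the best exchange partner of $i$ can no longer be identified by observing $M^\star$ alone. Testing every partner separately may cost a factor as large as the rank. We show that the true cost is a squared logarithm.

### Contributions

Our results concern regret against the exact optimum, which is assumed unique, under independent Bernoulli observations of marginal gains.

(a) We give a policy with asymptotic regret $\mathcal O\big(\sum_{i\notin M^\star}\Delta_i^{-1}\log^2\ell_i\big)\log T$ for every such gross substitutes instance (Theorem 1). Here $\ell_i$ is the size of the circuit that $i$ forms with $M^\star$.

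(b) We construct small-gap instances on which every uniformly good policy pays the squared logarithm (Theorem 2). The construction works on every loopless matroid with more than one basis. The best factor that can replace $\frac12$ in (1) is therefore $\Theta(\log^2\ell)$, where $\ell$ is the size of a largest circuit (Corollary 1).

Section 2 reviews earlier work and Section 3 sets up the model. Sections 4 and 5 state the upper and lower bounds, and Section 6 applies them to standard matroids. Section 7 lists open questions. The proofs are in the appendix.

## 2. RELATED WORK

Matroid bandits originate in [10], and [19] identified their optimal asymptotic regret. Recent work addresses best-of-both-worlds guarantees [3] and the number of structural queries needed for asymptotic optimality [21]. These papers treat linear rewards.

Noisy marginal gains are an established form of feedback for submodular bandits [4, 20]. Those works assume a linear or kernel representation of the gains and compete with an approximation of the optimum. Minimax lower bounds for general submodular rewards, with only the total reward observed, appear in [18].

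The closest work on our reward class is by Oki and Sakaue [15]. For M$^\natural$-concave functions on $d$ elements with budget $m$, they obtain regret $\mathcal O(md^{1/3}T^{2/3})$. Their bound is gap-free and needs only a noisy value of the chosen set, so it is not implied by ours. Logarithmic regret can be obtained by viewing the bases as a unimodal bandit [5], but this gives one term for every feasible exchange. To our knowledge, neither a bound with polylogarithmic cost per element nor a separation from the linear case under marginal-gain feedback was known.

Several of our tools are borrowed. The allocation program follows Graves and Lai [8], and the policy follows the three-stage pattern of [11]. The squared logarithm is analogous to the one in the Rademacher–Menshov inequality, and our perturbation is modelled on the classical example showing that inequality to be sharp; see [9]. Our use of exchanges along a greedy chain is related to the robustness analysis in [15]. The random deletion argument is a form of backwards analysis [17].

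## 3. MODEL AND OBJECTIVES

### 3.1 Matroid Structure

Let $G=(E,\mathcal I)$ be a loopless matroid of rank $m$ on $d>m$ elements, and let $\mathcal M$ be its set of bases. We write $S+i$ for $S\cup\{i\}$ and $S-i$ for $S\setminus\{i\}$. Logarithms are natural.

A *circuit* is a minimal dependent set, and $\ell(G)\ge2$ denotes the largest size of a circuit. If $B$ is a basis and $i\notin B$, then $B+i$ contains exactly one circuit, the *fundamental circuit* of $i$. It consists of $i$ and those $j\in B$ for which $B-j+i$ is a basis.

#### 3.1.1 Gross Substitutes Rewards

**Definition 1.** *A function $f:\mathcal I\to\mathbb R$, extended by $-\infty$ to dependent sets, is M$^\natural$-concave if, for all $X,Y\in\mathcal I$ and $a\in X\setminus Y$,*

$$f(X)+f(Y)\le\max\Big\{f(X-a)+f(Y+a),\ \max_{b\in Y\setminus X}\big[f(X-a+b)+f(Y+a-b)\big]\Big\}.$$

For valuations on the full power set, this is equivalent to the gross substitutes condition [6]. It is also equivalent to exactness of the greedy algorithm under all additive perturbations; see [16]. Linear functions on $\mathcal I$ are M$^\natural$-concave, and adding a linear function preserves the property.

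**Proposition 1** ([13, Theorem 4.2]; see [12, Lemma 1]). *Let $f$ be M$^\natural$-concave, let $X,Y\in\mathcal I$ with $|X|\le|Y|$, and let $a\in X\setminus Y$. Then some $b\in Y\setminus X$ satisfies*

$$f(X)+f(Y)\le f(X-a+b)+f(Y+a-b).$$

The *marginal gains* of $f$ are the numbers $f(i\mid S)=f(S+i)-f(S)$, for $i\notin S$ and $S+i\in\mathcal I$. Let $\mathcal F$ be the set of M$^\natural$-concave functions with $f(\emptyset)=0$ and all marginal gains in $[0,1]$. This set is compact.

### 3.2 MAB Model

An *arm* is an ordered basis $A=(a_1,\dots,a_m)$, and $\mathcal A$ is the set of arms. The learner knows $G$ but not $f\in\mathcal F$. Playing $A$ reveals $m$ Bernoulli rewards with means

$$\mu_k^f(A)=f(a_k\mid\{a_1,\dots,a_{k-1}\}),\qquad k=1,\dots,m.$$

Given the arm, these rewards are independent of each other and of the past. Their sum has mean $f(A)$, the value of the underlying basis. For linear $f$, this is the model of [19] with independent rewards.

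Put $\Delta_A=\max_{M\in\mathcal M}f(M)-f(A)$, and let $t_A(T)$ count the plays of $A$ in $T$ rounds. The regret of a policy $\pi$ is

$$R^\pi(T)=\sum_{A\in\mathcal A}\Delta_A\,\mathbb E[t_A(T)].$$

We call $\pi$ *uniformly good* if $R^\pi(T)=o(T^\alpha)$ for every $\alpha>0$ and every $f\in\mathcal F$.

When $f$ has a unique optimal basis $M^\star$, define for $i\notin M^\star$

$$\mathcal K_i=\{j\in M^\star:M^\star-j+i\in\mathcal M\},\qquad \ell_i=|\mathcal K_i|+1.$$

For $j\in\mathcal K_i$ let $\Delta_{ij}=f(M^\star)-f(M^\star-j+i)$, and set

$$\Delta_i=\min_{j\in\mathcal K_i}\Delta_{ij},\qquad H(f)=\sum_{i\notin M^\star}\frac1{\Delta_i}.$$

For linear $f$, the $\Delta_i$ are the gaps in (1).

Our objective is to determine $\Gamma(G)$. This is the infimum of those $\rho$ for which some uniformly good policy satisfies

$$\limsup_{T\to\infty}\frac{R^\pi(T)}{\log T}\le\rho\,H(f)$$

for every $f\in\mathcal F$ with a unique optimal basis.

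## 4. THE EVC ALGORITHM

For weights $x\in\mathbb R_+^{\mathcal A}$ and an array $\nu=(\nu_k(A))$, define the seminorm

$$\|\nu\|_x^2=\sum_{A\in\mathcal A}x_A\sum_{k=1}^m\nu_k(A)^2.$$

For a basis $B$, let $\mathrm{Alt}(B)$ be the set of $g\in\mathcal F$ with $g(M)\ge g(B)$ for some basis $M\ne B$. This set is compact.

EVC (Estimate, Verify, Commit) runs in epochs of lengths $2^{2^s}$, $s=1,2,\dots$. Each epoch discards all earlier data and follows Algorithm 1 until its rounds are used up.

> **Algorithm 1.** One epoch of EVC, of length $\tau$, with $L=\log\tau$.
>
> 1. Play each arm $\lceil\sqrt L\rceil$ times, obtaining empirical means $\hat\mu$. Choose $\hat f\in\mathcal F$ minimizing $\|\mu^{\hat f}-\hat\mu\|_\infty$. Let $\hat B$ be an optimal basis of $\hat f$, and let $\hat\Delta_A$ be the gaps under $\hat f$.
> 2. Minimize $\sum_Ax_A\hat\Delta_A$ over $x\in[0,L^{1/4}]^{\mathcal A}$, subject to $\|\mu^{\hat f}-\mu^g\|_x\ge1$ for all $g\in\mathrm{Alt}(\hat B)$. If this is infeasible, go to step 4. Otherwise play each arm $N_A=\lceil4Lx_A\rceil$ more times. Let $\tilde\mu$ be the empirical means of these new samples.
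> 3. If $\|\tilde\mu-\mu^{\hat f}\|_N\le\sqrt L$, play $\hat B$ for the rest of the epoch.
> 4. Otherwise, run UCB1 [1] afresh on $\mathcal A$, using total rewards divided by $m$.

**Theorem 1.** *The policy $\pi=$ EVC is uniformly good. There is a universal constant $C$ such that, for every $f\in\mathcal F$ with a unique optimal basis,*

$$\limsup_{T\to\infty}\frac{R^\pi(T)}{\log T}\le C\sum_{i\notin M^\star}\frac{\log^2\ell_i}{\Delta_i}.$$

The proof gives $C=2\times10^5$, which we have not tried to optimize.

**Remark 1.** The main work is to show that step 2 has a cheap solution. To rule out all exchanges of $i$ with a set $J\subseteq\mathcal K_i$, we shrink $J$ by random deletions. When $r$ elements remain, a deletion lowers the value of the best exchange with probability $\mathcal O(1/r)$. We arrange that one suitably ordered arm detects any substantial loss. The harmonic sum then enters twice: in the number of losses that can accumulate, and in the total weight of the arms used.

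**Implementation.** EVC enumerates the ordered bases and optimizes over $\mathcal F$. We claim no polynomial bound on its running time or on the lower-order terms of its regret. Its purpose is to show that the lower bound below has the right order.

## 5. LOWER BOUND

We first note that regret of order $H(f)\log T$ is necessary whenever the marginal gains stay away from $0$ and $1$.

**Proposition 2.** *Let $f\in\mathcal F$ have a unique optimal basis and marginal gains in $[1/4,3/4]$. Every uniformly good policy $\pi$ satisfies*

$$\liminf_{T\to\infty}\frac{R^\pi(T)}{\log T}\ge\frac38H(f).$$

On each such instance, Theorem 1 is thus within a factor $\mathcal O(\log^2\ell(G))$ of the best possible. The next theorem shows that the squared logarithm cannot be removed from Theorem 1.

**Theorem 2.** *Let $B$ be a basis of $G$. Let $P\subseteq E\setminus B$ be a nonempty set of elements whose fundamental circuits with respect to $B$ are pairwise disjoint. For every sufficiently small $\Delta>0$, depending on $G$, there is $f\in\mathcal F$ such that:*

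*(i) all marginal gains lie in $[3/8,5/8]$, and $B$ is the unique optimal basis;*

*(ii) $\Delta_i=\Delta$ for $i\in P$, and $\Delta_i=1/8$ for $i\notin B\cup P$;*

*(iii) every uniformly good policy $\pi$ satisfies*

$$\liminf_{T\to\infty}\frac{R^\pi(T)}{\log T}\ge\frac1{50}\sum_{i\in P}\frac{\log^2\ell_i}{\Delta}.$$

**Corollary 1.** *Every loopless matroid $G$ with more than one basis satisfies*

$$\frac1{50}\log^2\ell(G)\le\Gamma(G)\le C\log^2\ell(G).$$

In particular, over a family of such matroids, the bound in (1) extends to gross substitutes rewards up to a constant if and only if the circuits have bounded size.

**Remark 2.** For general submodular rewards, a standard hidden-set argument (compare [14, 18]) gives a much larger cost. On a uniform matroid, fix a basis $B$ and take

$$f(S)=\tfrac58|S|-\tfrac1{16m}|S|^2-\Delta|S\setminus B|.$$

This function is strictly submodular. For small $\Delta$, raising its value at a single basis $M\ne B$ by twice its gap $\Delta_M$ preserves submodularity and affects only the orderings of $M$. By Lemma 4 and (8) below, a policy that is uniformly good on this larger class has coefficient at least $\frac3{32}\sum_{M\ne B}\Delta_M^{-1}$. The sum has $\binom dm-1$ terms.

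## 6. EXAMPLES

For the choice of any $m$ out of $d$ elements, Corollary 1 gives $\Gamma=\Theta(\log^2(m+1))$. For spanning trees of $K_N$ with $N\ge3$, it gives $\Gamma=\Theta(\log^2N)$. If one element is chosen from each category, all circuits have size two and $\Gamma=\Theta(1)$.

The instances of Theorem 2 have a simple meaning on partition matroids. Take $n$ groups, each with $r$ specialists and one generalist, and select $r$ agents from each group. Specialist $j$ fills her own role and earns $v_j$. A generalist fills the most valuable vacant role $j$ of his group and earns $v_j-\Delta$.

Here $d=n(r+1)$, $m=nr$, and every sub-optimal element has gap $\Delta$. For small $\Delta$, Theorems 1 and 2 show that the optimal coefficient of $\log T$ on this instance is

$$\Theta\Big(\frac{d-m}{\Delta}\log^2\frac d{d-m}\Big).$$

For linear rewards with the same gaps, (1) is at most $(d-m)/(2\Delta)$.

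## 7. CONCLUSION

With independent marginal-gain feedback, passing from linear to gross substitutes rewards multiplies the per-element regret guarantee by the squared logarithm of the largest circuit size, up to constants.

Two questions remain open. The first is whether a polynomial-time policy can achieve Theorem 1 with polynomial lower-order terms. The second concerns instances where many elements have comparable gaps and overlapping circuits. Theorem 2 does not add up their costs, and exploring several of them in the same round might be cheaper.

## APPENDIX

## A. PROOF OF THEOREM 1

The proof rests on the following lemma, established in Section A.1.

**Lemma 1.** *Let $f\in\mathcal F$ have a unique optimal basis $M^\star$. There is $x\in\mathbb R_+^{\mathcal A}$ with*

$$c:=\sum_Ax_A\Delta_A\le2304\sum_{i\notin M^\star}\frac{\lceil\log\ell_i\rceil^2}{\Delta_i}$$

*such that $\|\mu^f-\mu^g\|_x\ge1$ for every $g\in\mathrm{Alt}(M^\star)$ that agrees with $f$ on all subsets of $M^\star$.*

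**Proof of Theorem 1.** Fix $f\in\mathcal F$ and consider an epoch of length $\tau\to\infty$. Implied constants may depend on $f$ and $G$. Put $q=m|\mathcal A|$.

*Wrong commitments.* Condition on step 1 and suppose that step 2 is feasible. The variable $Z=\|\tilde\mu-\mu^f\|_N^2$ is a sum of at most $q$ independent terms. By Hoeffding's inequality, each term exceeds $t$ with probability at most $2e^{-2t}$, so its exponential has mean at most $3$. Hence

$$\mathbb P(Z\ge t)\le3^qe^{-t}.\tag{2}$$

If $f\in\mathrm{Alt}(\hat B)$, then $\|\mu^{\hat f}-\mu^f\|_N\ge2\sqrt L$, and passing the test in step 3 requires $Z\ge L$. By (2), wrong commitments contribute at most $m\tau\cdot3^q/\tau=\mathcal O(1)$ to the regret.

Steps 1, 2 and 4 contribute $\mathcal O(\sqrt L)$, $\mathcal O(L^{5/4})$ and $\mathcal O(L)$ respectively. The last bound is the logarithmic regret guarantee of UCB1 [1]. Every $f\in\mathcal F$ therefore has regret $\mathcal O(L^{5/4})$ in the epoch.

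*A feasible allocation.* Now suppose that $M^\star$ is unique, and take $x$ and $c$ from Lemma 1. Form $x^W$ by adding weight $W$ to every ordering of $M^\star$. This does not change the cost. For some finite $W$,

$$\|\mu^f-\mu^g\|_{x^W}\ge0.9\qquad\text{for all }g\in\mathrm{Alt}(M^\star).\tag{3}$$

Otherwise, counterexamples $g_W$ would have a limit point $g\in\mathrm{Alt}(M^\star)$ as $W\to\infty$. This $g$ would have the same marginal gains as $f$ along every ordering of $M^\star$, so it would agree with $f$ on all subsets of $M^\star$. It would also satisfy $\|\mu^f-\mu^g\|_x\le0.9$, contradicting Lemma 1. Fix $W$ satisfying (3).

*The cost of an epoch.* The event $\mathcal G=\{\|\hat\mu-\mu^f\|_\infty\le L^{-1/6}\}$ fails with probability at most $2q\exp(-2L^{1/6})$. Steps 2 and 4 therefore contribute $o(1)$ off $\mathcal G$.

On $\mathcal G$ we have $\|\mu^{\hat f}-\mu^f\|_\infty\le2L^{-1/6}$. For large $\tau$, this gives $\hat B=M^\star$ and $\hat\Delta_A=(1+o(1))\Delta_A$ for every arm. Since $0.9\sqrt{5/4}>1$, inequality (3) makes $\frac54x^W$ feasible in step 2 for large $\tau$. That step then costs at most $(5c+o(1))L$.

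Also on $\mathcal G$,

$$\|\mu^{\hat f}-\mu^f\|_N^2=\mathcal O(L^{5/4-1/3})=o(L).$$

For large $\tau$, the test can thus fail only if $Z\ge L/4$. By (2), step 4 contributes $o(1)$. The regret of the epoch is at most $(5c+o(1))L$.

*Summing over epochs.* If round $T$ lies in epoch $s\ge2$, then $T>2^{2^{s-1}}$. The values of $L$ in epochs $1,\dots,s$ therefore sum to at most $4\log T$.

It follows that $R^\pi(T)=\mathcal O(\log^{5/4}T)$ for every $f\in\mathcal F$, so $\pi$ is uniformly good. When $M^\star$ is unique, $\limsup R^\pi(T)/\log T\le20c$. Finally, $\lceil\log\ell_i\rceil\le2\log\ell_i$ and $20\cdot2304\cdot4<2\times10^5$. ∎

### A.1 Proof of Lemma 1

Throughout, $g\in\mathcal F$ agrees with $f$ on all subsets of $M^\star$.

**Reduction to one exchange.** If $g\in\mathrm{Alt}(M^\star)$, then

$$g(M^\star-j+i)\ge g(M^\star)\quad\text{for some }i\notin M^\star,\ j\in\mathcal K_i.\tag{4}$$

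Indeed, choose a basis $M\ne M^\star$ with $g(M)\ge g(M^\star)$ and $|M\setminus M^\star|$ minimal. Suppose $|M\setminus M^\star|\ge2$. Proposition 1 bounds $g(M)+g(M^\star)$ by the total value of two bases that differ from $M^\star$ and are closer to it than $M$ is. By minimality, both have value below $g(M^\star)$, a contradiction.

Fix $i\notin M^\star$ and a scale $D\in\{\Delta_i,2\Delta_i,4\Delta_i,\dots\}$ for which

$$U=\{j\in\mathcal K_i:D\le\Delta_{ij}<2D\}$$

is nonempty. Set

$$\lambda=\lceil\log\ell_i\rceil,\qquad Q=4\lambda,\qquad\gamma=D/Q.$$

For $j\in U$ and nonempty $J\subseteq U$, put

$$u_j=g(M^\star-j+i)-g(M^\star),\qquad\Phi(J)=\max_{j\in J}u_j.$$

We will construct weights $x^{i,D}$, independent of $g$, with cost at most $1152\lambda^2/D$ and such that

$$\Phi(U)\ge0\quad\Longrightarrow\quad\|\mu^f-\mu^g\|_{x^{i,D}}^2\ge1.\tag{5}$$

By (4), summing these weights over $i$ and $D$ proves the lemma.

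**The arm associated with a set.** Let $J\subseteq U$ have size $r\ge1$. Start from $S_0=M^\star\setminus J$ and add the elements of $J$ greedily:

$$b_k\in\arg\max_{j\in M^\star\setminus S_{k-1}}f(S_{k-1}+j),\qquad S_k=S_{k-1}+b_k.$$

Ties are broken by a fixed rule. The arm $A(J)$ lists $S_0$ in a fixed order, followed by $i,b_1,\dots,b_{r-1}$. Its basis is $M^\star-b_r+i$, so its gap is less than $2D$. Define

$$\mathcal E(J)=\sum_{k=1}^m\big(\mu_k^f(A(J))-\mu_k^g(A(J))\big)^2,$$

and for $1\le k\le r$ let

$$y_k=f(S_{k-1}+i)-f(S_k).$$

Call position $k$, and the element $b_k$, *hidden* if there is $h\in[\gamma,D]$ such that

$$y_l-y_k\le\tfrac14\sqrt{\gamma h\,|l-k|}-h\,\mathbf 1\{l>k\}\qquad\text{for all }1\le l\le r.\tag{6}$$

Otherwise call it *exposed*. Neither $A(J)$ nor this classification depends on $g$. We use two facts, proved in Section A.2.

**Lemma 2.** *If $r\ge2$ and $b_k$ is exposed, then*

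$$\min\{\Phi(J)-\Phi(J-b_k),\,D\}\le\gamma+16\,\mathcal E(J)/\gamma.$$

**Lemma 3.** *If $r\ge4Q$, at least $r/2$ elements of $J$ are exposed.*

**Random deletions.** Let $n=|U|$, $r_0=\min\{n,4Q\}$ and $J_n=U$. For $r=n,\dots,r_0+1$, obtain $J_{r-1}$ by deleting a uniformly random exposed element of $J_r$. The law of this sequence does not depend on $g$.

Let $\Psi(J)$ be $\Phi(J)$ clipped to the interval $[-D,0]$. At most one element of $J_r$ lowers $\Phi$ when deleted. By Lemma 3, it is chosen with probability at most $2/r$, and only if it is exposed. Lemma 2 gives

$$\mathbb E\big[\Psi(J_r)-\Psi(J_{r-1})\mid J_r\big]\le\frac2r\Big(\gamma+\frac{16\,\mathcal E(J_r)}\gamma\Big).\tag{7}$$

We test the surviving elements individually. Under $f$ and $g$, the means of $A(\{j\})$ can differ only in the last position, where the difference is $u_j+\Delta_{ij}\ge u_j+D$. Hence

$$\Psi(J_{r_0})+D\le\max_{j\in J_{r_0}}\sqrt{\mathcal E(\{j\})}\le\frac D4+\frac1D\sum_{j\in J_{r_0}}\mathcal E(\{j\}).$$

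Suppose $\Phi(U)\ge0$, so that $\Psi(J_n)=0$. Sum (7) over $r$, add the last inequality, and take expectations. Since $\sum_{r=r_0+1}^n1/r\le\lambda$ and $2\gamma\lambda=D/2$, we obtain

$$D\le\frac{3D}4+\mathbb E\Big[\frac{32Q}D\sum_{r=r_0+1}^n\frac{\mathcal E(J_r)}r+\frac1D\sum_{j\in J_{r_0}}\mathcal E(\{j\})\Big].$$

This is (5) for the weights

$$x_A^{i,D}=\frac1{D^2}\,\mathbb E\Big[128Q\sum_{r=r_0+1}^n\frac{\mathbf 1\{A(J_r)=A\}}r+4\sum_{j\in J_{r_0}}\mathbf 1\{A(\{j\})=A\}\Big].$$

Their total is at most $(128Q\lambda+16Q)/D^2\le576\lambda^2/D^2$. Every arm used has gap less than $2D$, so the cost is at most $1152\lambda^2/D$. ∎

### A.2 Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** Let $h=\min\{\Phi(J)-\Phi(J-b_k),D\}$. We may assume $h\ge\gamma$. In particular, $b_k$ is the unique maximizer of $u_j$ on $J$. Put

$$z_l=g(S_{l-1}+i)-g(S_l).$$

Since $g=f$ on subsets of $M^\star$, the order $b_1,\dots,b_r$ is also greedy for $g$.

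First apply Proposition 1 to $g$ with $X=S_{l-1}+i$, $Y=M^\star$ and $a=i$. For some $b\in\{b_l,\dots,b_r\}$,

$$g(S_{l-1}+i)+g(M^\star)\le g(S_{l-1}+b)+g(M^\star-b+i).$$

Greediness gives $g(S_{l-1}+b)\le g(S_l)$. Thus $z_l\le\Phi(\{b_l,\dots,b_r\})$ for every $l$.

Next apply it with $X=S_k$, $Y=M^\star-b_k+i$ and $a=b_k$. For some $b\in\{b_{k+1},\dots,b_r,i\}$,

$$g(S_k)+g(M^\star-b_k+i)\le g(S_{k-1}+b)+g((M^\star+i)-b).$$

If $b\ne i$, greediness gives $u_{b_k}\le u_b$, which is impossible. So $b=i$, and $z_k\ge u_{b_k}=\Phi(J)$. Combining the two conclusions,

$$z_l-z_k\le-h\,\mathbf 1\{l>k\}\qquad\text{for all }l.$$

Now $z_l-y_l=(g-f)(S_{l-1}+i)$. The increments of this sequence are distinct coordinates of $\mu^g(A(J))-\mu^f(A(J))$. By the Cauchy–Schwarz inequality,

$$y_l-y_k\le z_l-z_k+\sqrt{|l-k|\,\mathcal E(J)}.$$

If $\mathcal E(J)\le\gamma h/16$, the last two displays give (6), and $k$ is hidden. Since $k$ is exposed, $h<16\,\mathcal E(J)/\gamma$. ∎

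**Proof of Lemma 3.** For each hidden position $k$, fix $h_k\in[\gamma,D]$ satisfying (6). Suppose $k<k'$ are hidden and $t=k'-k\le2h_k/\gamma$. Add (6) for position $k$ at $l=k'$ to (6) for position $k'$ at $l=k$. This gives

$$h_k\le\tfrac14\sqrt{\gamma t}\,\big(\sqrt{h_k}+\sqrt{h_{k'}}\big)\le\tfrac14\sqrt{2h_k}\,\big(\sqrt{h_k}+\sqrt{h_{k'}}\big).$$

Hence $h_{k'}\ge(2\sqrt2-1)^2h_k\ge2h_k$.

List the hidden positions in increasing order. Split the list into runs by cutting after $k$ whenever the next hidden position is more than $2h_k/\gamma$ away.

If a run has $R$ members and ends at $k$, then $h_k\ge2^{R-1}\gamma\ge R\gamma$. This forces $R\le D/\gamma=Q$. It also shows that, unless the run is the last one, at least $2R$ exposed positions lie between it and the next run.

If $e$ positions are exposed, we conclude that $r-e\le e/2+Q$. For $r\ge4Q$, this gives $e\ge\frac23(r-Q)\ge r/2$. ∎

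## B. PROOF OF THEOREM 2

Let $\mathrm{kl}$ denote the Bernoulli divergence, and put

$$\mathrm{KL}_A(f,g)=\sum_{k=1}^m\mathrm{kl}\big(\mu_k^f(A),\mu_k^g(A)\big).$$

The identity $\mathrm{kl}(p,p')=\int_p^{p'}\frac{t-p}{t(1-t)}\,dt$ gives

$$\mathrm{kl}(p,p')\le\frac{(p-p')^2}{2\delta(1-\delta)}\qquad\text{for }p,p'\in[\delta,1-\delta].\tag{8}$$

We use two standard facts, whose proofs are included at the end of this section.

**Lemma 4.** *Let $f$ have a unique optimal basis $M^\star$. Let $(g_a)$ be finitely many instances for which $M^\star$ is not optimal. Suppose that numbers $\beta_a\ge0$ satisfy*

$$\sum_a\beta_a\,\mathrm{KL}_A(f,g_a)\le\Delta_A\qquad\text{for every arm }A.$$

*If $\pi$ has regret $o(T^\alpha)$ for all $\alpha>0$ under $f$ and under each $g_a$, then under $f$ it satisfies $\liminf R^\pi(T)/\log T\ge\sum_a\beta_a$.*

**Lemma 5.** *For $w\in[0,1/8]^E$, the function*

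$$F_w(S)=\max\{w(M):M\in\mathcal M,\ M\supseteq S\},\qquad w(M)=\sum_{e\in M}w_e,$$

*is M$^\natural$-concave on $\mathcal I$, with marginal gains in $[-1/8,0]$.*

**Proof of Theorem 2.** *The instance.* Label $B=\{1,\dots,m\}$. Let $w_j=j/(8(m+1))$ for $j\in B$, and $w_e=0$ elsewhere. Take $\Delta<1/8$ and set

$$v_e=\begin{cases}5/8-w_e,&e\in B,\\ 5/8-\Delta,&e\in P,\\ 1/2,&\text{otherwise.}\end{cases}$$

Define

$$f(S)=v(S)+F_w(S)-F_w(\emptyset).\tag{9}$$

Every $v_e$ lies in $[1/2,5/8]$. By Lemma 5, $f\in\mathcal F$ and its marginal gains lie in $[3/8,5/8]$. For a basis $M$ we have $F_w(M)=w(M)$, so

$$f(B)-f(M)=\Delta\,|M\cap P|+\tfrac18|M\setminus(B\cup P)|.\tag{10}$$

This proves (i) and (ii).

We next compute $f$ on an independent set $S\subseteq B\cup P$. A heaviest basis containing $S$ lies in $B\cup P$, because any other element has weight zero and can be exchanged for an element of $B$.

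The bases inside $B\cup P$ are exactly the sets obtained by omitting one element from each circuit $\mathcal K_i+i$, $i\in P$. Indeed, a basis omits $|P|$ elements and must break each of these disjoint circuits. Conversely, every such set has size $m$ and spans $B$.

To maximize weight, we omit $i$ if $i\notin S$. Otherwise we omit $j_i(S)=\min(\mathcal K_i\setminus S)$. Therefore

$$f(S)=v(S)-\sum_{i\in S\cap P}w_{j_i(S)}.\tag{11}$$

This calculation uses only that $w$ is positive and increasing on $B$ and zero elsewhere.

*The alternatives.* Put $\eta=1.01\Delta$, and assume $\eta<1/(8(m+1))$. Fix $i\in P$ and let $r=|\mathcal K_i|$. For $j\in\mathcal K_i$, let $p(j)\in\{1,\dots,r\}$ be its position in the increasing order of $\mathcal K_i$. Define

$$\psi(t)=\log\frac{r+1}{1+|t|}.$$

For each $a\in\{1,\dots,r\}$, replace $w_j$ by

$$w_j-\eta\,\frac{\psi(p(j)-a)}{\log\ell_i},\qquad j\in\mathcal K_i.$$

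Let $g_{i,a}$ be given by (9) with these new weights and the same $v$.

Each weight decreases by at most $\eta$, so the weights remain positive and increasing on $B$. Thus $g_{i,a}\in\mathcal F$, with marginal gains in $[3/8,5/8]$. By (11), every independent $S\subseteq B\cup P$ satisfies

$$(g_{i,a}-f)(S)=\begin{cases}\eta\,\psi\big(p(j_i(S))-a\big)/\log\ell_i,&i\in S,\\ 0,&i\notin S.\end{cases}\tag{12}$$

If $p(j)=a$, then $g_{i,a}(B-j+i)-g_{i,a}(B)=\eta-\Delta>0$. So $B$ is not optimal for $g_{i,a}$.

*Two estimates.* For $1\le p\le r$,

$$\sum_{a=1}^r\psi(p-a)^2\le2\int_0^{r+1}\log^2\frac{r+1}x\,dx=4(r+1)\le8r.\tag{13}$$

Now let $1\le p<p'\le r$ and $t=p'-p$. With $x=1+\min\{|p-a|,|p'-a|\}$, we have

$$|\psi(p-a)-\psi(p'-a)|\le\log(1+t/x).$$

Each positive integer $x$ arises from at most four values of $a$. Hence

$$\sum_{a=1}^r\big(\psi(p-a)-\psi(p'-a)\big)^2\le4\int_0^\infty\log^2\Big(1+\frac tx\Big)dx=\frac{4\pi^2}3\,t\le14t.\tag{14}$$

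*The information provided by an arm.* Let $A$ be an arm contained in $B\cup P$. If $i\notin A$, then $\mathrm{KL}_A(f,g_{i,a})=0$ by (12).

If $i\in A$, follow (12) along the prefixes $S$ of $A$. The difference is zero until $i$ appears. From then on, $p(j_i(S))$ is nondecreasing and stays in $\{1,\dots,r\}$, so its increments sum to less than $r$. Apply (13) at the position of $i$ and (14) at each later increase. This gives

$$\sum_{a=1}^r\sum_{k=1}^m\big(\mu_k^f(A)-\mu_k^{g_{i,a}}(A)\big)^2\le\frac{22\,r\,\eta^2}{\log^2\ell_i}.$$

By (8) with $\delta=3/8$,

$$\frac1r\sum_{a=1}^r\mathrm{KL}_A(f,g_{i,a})\le\frac{32}{15}\cdot\frac{22\,\eta^2}{\log^2\ell_i}\le\frac{50\,\Delta^2}{\log^2\ell_i}.$$

Choose

$$\beta_{i,a}=\frac{\log^2\ell_i}{50\,|\mathcal K_i|\,\Delta}.$$

Every arm contained in $B\cup P$ then satisfies

$$\sum_{i,a}\beta_{i,a}\,\mathrm{KL}_A(f,g_{i,a})\le\Delta\,|A\cap P|=\Delta_A.$$

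Any other arm has $\Delta_A\ge1/8$ by (10). The perturbation changes $F_w$ by at most $m\eta$, and hence each marginal gain by at most $2m\eta$. Thus $\mathrm{KL}_A(f,g_{i,a})=\mathcal O(\Delta^2)$, while $\sum_{i,a}\beta_{i,a}=\mathcal O(1/\Delta)$, with constants depending only on $G$. For small $\Delta$, the weighted sum of divergences is at most $1/8\le\Delta_A$.

Lemma 4 now gives (iii). ∎

**Proof of Lemma 4.** We use the following inequality from [7]. For every $[0,1]$-valued function $Z$ of the history up to round $T$,

$$\sum_A\mathbb E_f[t_A(T)]\,\mathrm{KL}_A(f,g_a)\ge\mathrm{kl}(\mathbb E_fZ,\mathbb E_{g_a}Z).$$

Let $Z$ be the fraction of rounds in which an ordering of $M^\star$ is played. Then $\mathbb E_fZ\to1$, and $\mathbb E_{g_a}Z=o(T^{\alpha-1})$ for every $\alpha>0$. Since $\mathrm{kl}(p,p')\ge p\log(1/p')-\log2$, the right-hand side is at least $(1-o(1))\log T$. Multiply by $\beta_a$ and sum over $a$. ∎

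**Proof of Lemma 5.** Let $M\supseteq X$ and $M'\supseteq Y$ be bases attaining $F_w(X)$ and $F_w(Y)$, and let $a\in X\setminus Y$. If $a\in M'$, these bases contain $X-a$ and $Y+a$ respectively, so the inequality of Definition 1 holds.

Otherwise, the symmetric exchange theorem [2] provides $b\in M'\setminus M$ such that $M-a+b$ and $M'+a-b$ are both bases. Their total weight is $F_w(X)+F_w(Y)$. If $b\in Y$, they contain $X-a+b$ and $Y+a-b$. If $b\notin Y$, they contain $X-a$ and $Y+a$. The inequality holds in either case.

For the marginal gains, let $S+e\in\mathcal I$. Clearly $F_w(S+e)\le F_w(S)$. Let $M$ attain $F_w(S)$. If $e\in M$, equality holds. Otherwise, the circuit in $M+e$ has an element $j\notin S+e$. The basis $M-j+e$ contains $S+e$ and has weight at least $w(M)-1/8$. ∎

## C. PROOFS OF PROPOSITION 2 AND COROLLARY 1

**Proof of Proposition 2.** Apply Proposition 1 with $X=S+i$, $Y=M^\star$ and $a=i$, where $i\notin M^\star\cup S$ and $S+i\in\mathcal I$. It yields $j\in M^\star\setminus S$ with

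$$f(S+i)+\Delta_i\le f(S+j).$$

This has two consequences. First, $f(i\mid S)+\Delta_i\le3/4$. Second, replacing the elements of $A\setminus M^\star$ one at a time shows that $\Delta_A\ge\sum_{i\in A\setminus M^\star}\Delta_i$.

Fix $0<\varepsilon<1/4$ and put $\delta=1/4-\varepsilon$. For $i\notin M^\star$, define

$$g_i(S)=f(S)+(1+\varepsilon)\Delta_i\,\mathbf 1\{i\in S\}.$$

Then $g_i\in\mathcal F$, its marginal gains lie in $[\delta,1-\delta]$, and $M^\star$ is not optimal for it. By (8),

$$\mathrm{KL}_A(f,g_i)\le\frac{(1+\varepsilon)^2\Delta_i^2}{2\delta(1-\delta)}\,\mathbf 1\{i\in A\}.$$

Lemma 4 applies with $\beta_i=2\delta(1-\delta)/((1+\varepsilon)^2\Delta_i)$. Let $\varepsilon\to0$. ∎

**Proof of Corollary 1.** The upper bound follows from Theorem 1, since $\ell_i\le\ell(G)$.

For the lower bound, choose an element $i$ of a largest circuit and extend the rest of that circuit to a basis $B$. Apply Theorem 2 with $P=\{i\}$. Then $\ell_i=\ell(G)$ and $H(f)=1/\Delta+8(d-m-1)$, so

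$$\Gamma(G)\ge\frac{\log^2\ell(G)}{50\,\big(1+8(d-m-1)\Delta\big)}.$$

Let $\Delta\to0$. ∎
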